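\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\ymin}{y_{\min}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Benignity of the ReLU Loss Landscape with Weight Decay\\ Is Decided by the Dihedral Angles of the Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-layer ReLU networks trained with weight decay can miss the global minimum on very simple data, such as orthogonal inputs, or positively correlated inputs with linear labels. We determine exactly which inputs make the loss landscape benign for all labels and all widths. The answer is given by the dihedral angles of the cone that the inputs span. Apart from the trivial obstruction that a network may lack one of the two output signs, all local minima are global if and only if the inputs are linearly independent and none of these angles is obtuse. The same holds for all stationary points if and only if the angles are all acute. For acute inputs we also prove that gradient flow reaches an exact global minimum. If the labels are positive, one live neuron suffices, at any initialization scale. For labels of both signs, small weight decay and large initialization, a width of order $n\log n$ suffices on $n$ inputs whose Gram matrix is bounded below, although almost no activation region then contains a global minimum. Near orthonormal inputs this holds at every scale, so an arbitrarily small perturbation removes the exponential width known to be necessary for orthogonal data. Finally, for Gaussian inputs with a bias term, benignity has a sharp threshold at dimension $4n^2\ln n$.
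\end{abstract}

\section{Introduction}

Weight decay changes what it means to train a network successfully. Fitting the data is no longer enough, since a global minimum must also have the smallest possible norm. For two-layer ReLU networks, this extra requirement can be very expensive.

\citet{BBEL} measured its cost by counting activation cones, the regions of parameter space on which all activation patterns are fixed. They proved that most cones contain a global minimum once the width exceeds $\min(n^d,2^n)$ by a logarithmic factor, for $n$ samples in dimension $d$. They also gave two examples on which gradient flow fails. In the first, the inputs are positively correlated, the labels are positive and linear, and a small initialization leads to a non-global limit even at very large width. In the second, the inputs are orthogonal, and exponential width is necessary at every initialization scale.

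These are two of the simplest kinds of data one can write down, and they seem to fail for unrelated reasons. This leads us to ask: \textit{on which inputs is the regularized landscape benign whatever the labels, with no overparametrization at all?} We answer this question completely. The relevant quantities are the angles between the \textit{facets} of the cone spanned by the inputs, and not the angles between the inputs themselves. The first example above has an obtuse dihedral angle and the second has right dihedral angles. For linearly independent inputs, these turn out to be the only two obstructions.

\paragraph{Contributions.}
Section~\ref{sec:setting} defines \textit{non-obtuse} and \textit{acute} inputs. In Section~\ref{sec:landscape}, we prove that the first condition characterizes the absence of spurious local minima, and the second the absence of spurious stationary points, up to the availability of output signs. In Section~\ref{sec:dynamics}, we prove that gradient flow on acute inputs converges to a global minimum. This needs constant width for positive labels, and nearly linear width for labels of both signs under conditions on the scale and the regularization. The fraction of cones that contain a global minimum stays exponentially small, so counting cones can overestimate the necessary width exponentially. Section~\ref{sec:examples} shows that hierarchically clustered inputs are acute however strongly they are correlated, and locates the exact dimension at which Gaussian inputs with a bias become acute. Complete proofs are in the appendix.

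\section{Related work}

\paragraph{Landscapes of ReLU networks.}
Spurious local minima are common for ReLU networks \citep{SS,YSJ}. Results valid for all data therefore establish weaker properties: optimality of local minima with a zero neuron \citep{HV}, absence of bad valleys \citep{WLP,KMP}, or rarity of bad activation cones \citep{KMTM,BBEL}. Stronger guarantees have recently been obtained in dimensions one and two by adding skip connections \citep{Drabik,Zimmermann}. We keep the plain architecture and give a condition on the inputs that is both necessary and sufficient.

\paragraph{Spike-free data.}
The closest earlier notion is due to \citet{EP}. They call a data matrix \textit{spike-free} if the ReLU maps the image of the unit ball under this matrix into itself, and they show that global minima are then described by a simple convex program. Their examples are whitened data and certain rank-one data. For independent inputs, being spike-free is equivalent to being non-obtuse, by the classical contraction criterion for Dirichlet forms \citep{BD}. \citet{WP} proved that, on spike-free data, a KKT point of the maximum margin problem is optimal \textit{provided} that each class is entirely covered by the activation pattern of one neuron. We make no hypothesis on activation patterns, and we prove converses. The angles between dual basis vectors also appear in the work of \citet{CEL}, who use them to decide whether a given teacher neuron is a minimal norm interpolator.

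\paragraph{Reaching the minimal norm.}
On orthogonal data, unregularized gradient flow from vanishing initialization attains the minimal norm at exponential width \citep{BPF}. At logarithmic width it still interpolates \citep{DBP}, with a norm within a constant factor of the minimum \citep{Town}. For classification, global margin maximization is known on orthogonally separable data from small initialization \citep{PL,WP}, a condition that ties the labels to the inputs. With small weight decay and large initialization, a lazy phase is followed by a grokking phase, which is known to approach KKT points of the minimal norm problem under regularity assumptions \citep{Lyu,BPD}. Those results leave open whether the point reached is optimal. Theorem~\ref{thm:mixed} proves optimality on an open set of inputs, for arbitrary non-zero labels, at nearly linear width.

\section{Setting}\label{sec:setting}

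A network of width $m$ has parameters $\theta=(w_i,a_i)_{i\in[m]}\in(\R^d\times\R)^m$ and computes $f_\theta(x)=\sum_i a_i\sigma(w_i^\top x)$, where $\sigma(z)=\max(0,z)$. The \textit{sign} of a neuron is the sign of $a_i$. The training inputs $x_1,\dots,x_n$ are the rows of $X\in\R^{n\times d}$. Throughout, they are non-zero and none is a positive multiple of another. Given labels $y\in\R^n$, we write $\hy(\theta)=(f_\theta(x_k))_{k\in[n]}$ and $r=y-\hy(\theta)$. As in \citet{BBEL}, we study, for $\lambda>0$,
\begin{gather}
\min_\theta\ L_\lambda(\theta):=\tfrac1n\|y-\hy(\theta)\|^2+\lambda\|\theta\|^2,\tag{Reg-$\lambda$}\label{eq:reg}\\
\min_\theta\ \|\theta\|^2\quad\text{subject to}\quad\hy(\theta)=y.\tag{min-norm}\label{eq:minnorm}
\end{gather}
By a \textit{global} minimum we mean a network that is optimal among networks of all widths. All our counterexamples are beaten already at their own width.

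A point is \textit{stationary} if $0$ belongs to the Clarke subdifferential $\partial L_\lambda(\theta)$. By the chain rule, there are then $\eta_{ik}\in\partial\sigma(w_i^\top x_k)\subseteq[0,1]$ such that, for all $i$,
\begin{equation}\label{eq:stat}
n\lambda\,w_i=a_i\sum_k\eta_{ik}r_kx_k,\qquad n\lambda\,a_i=\sum_k r_k\,\sigma(w_i^\top x_k).
\end{equation}
For linearly independent inputs, \eqref{eq:stat} is also sufficient for stationarity, because every combination of one-sided derivatives at the kinks occurs arbitrarily close to $\theta$.

One obstruction is present for all inputs. If every neuron is positive, then no nearby network has a negative output. The next definition sets aside this obstruction and nothing else.

\begin{defn}
A network $\theta$ is \textit{sign-optimal} if $L_\lambda(\theta)\le L_\lambda(\theta')$ for every network $\theta'$, of any width, whose non-zero output weights only have signs that occur in $\theta$.
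\end{defn}

In particular, a sign-optimal network with a positive and a negative neuron is a global minimum.

Let $G=XX^\top$ and, when the inputs are linearly independent, let $Q=G^{-1}$. The cone $\{\sum_kc_kx_k\mid c\ge0\}$ then has one facet opposite each $x_k$. The inward normals of the facets are the vectors of the dual basis, whose Gram matrix is $Q$. The dihedral angle $\psi_{kl}$ between two facets therefore satisfies
\[
\cos\psi_{kl}=-\frac{Q_{kl}}{\sqrt{Q_{kk}Q_{ll}}}.
\]
Equivalently, $\psi_{kl}$ is the angle between $x_k$ and $x_l$ after all the other inputs have been projected out.

\begin{defn}
The inputs are \textit{non-obtuse} if they are linearly independent and $Q_{kl}\le0$ for all $k\ne l$. They are \textit{acute} if moreover all these inequalities are strict.
\end{defn}

Acuteness is an open condition, and it is unchanged by rescaling individual inputs by positive factors.

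\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|z\|_Q=\sqrt{z^\top Qz}$. Inequalities between vectors are coordinatewise, and $z^+=\sigma(z)$, $z^-=\sigma(-z)$. The standard basis of $\R^n$ is $e_1,\dots,e_n$, and $\one=\sum_ke_k$. We abbreviate $z_{ik}=w_i^\top x_k$.

\section{Dihedral angles and benign loss landscape}\label{sec:landscape}

We begin with local minima.

\begin{thm}\label{thm:local}
The following are equivalent.
\begin{enumerate}[(i)]
\item The inputs are non-obtuse.
\item For all labels, all $\lambda>0$ and all $m$, every local minimum of \eqref{eq:reg} is sign-optimal.
\item For all positive labels, all $\lambda>0$ and all $m$, every local minimum of \eqref{eq:reg} is global.
\end{enumerate}
If the inputs are linearly independent, these are also equivalent to:
\begin{enumerate}[(i),start=4]
\item For all labels and all $m$, every local minimum of \eqref{eq:minnorm} is global.
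\end{enumerate}
Moreover, if (i) fails, then for every $\lambda>0$ there are positive labels such that, at every width, $L_\lambda$ has a differentiable local minimum whose neurons are all positive and whose loss exceeds that of a single positive neuron.
\end{thm}

There is thus no intermediate case in which spurious local minima disappear, for all labels, beyond some critical width. Either they are absent at every width, or some labels produce them at every width. The second alternative always holds when $n>d$.

The proof also shows that an obtuse angle $\psi$ produces local minima of \eqref{eq:minnorm} whose objective exceeds the optimum by any factor smaller than $1/\sin\psi$. The inputs in Theorem~2 of \citet{BBEL} are pairwise positively correlated, but they have $\cos\psi_{23}\approx-15/17$.

\paragraph{Sketch of proof.}
A hidden weight $w$ in the span of the inputs has norm $\|Xw\|_Q$. For non-obtuse inputs, shrinking the negative coordinates of $Xw$ reduces this norm and leaves the training outputs unchanged. Hence every local minimum lies in the closure of a fully active cone, where the problem is convex after reparametrization. Conversely, an obtuse angle or a linear dependence yields a neuron that lies in the span of its active inputs and is strictly inactive on another input. Such a neuron is a local minimum for suitable labels, whatever the label of the input that it misses. \qed

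\medskip
Orthogonal inputs are non-obtuse. The non-global limits in Theorem~3 of \citet{BBEL} are therefore not local minima, as soon as they have both signs. They nevertheless attract gradient flow with high probability, so for the dynamics we need to understand all stationary points.

\begin{thm}\label{thm:stat}
The inputs are acute if and only if, for all labels, all $\lambda>0$ and all $m$, every stationary point of $L_\lambda$ is sign-optimal. In that case, a stationary point is a global minimum as soon as it has a neuron of each sign that occurs among the non-zero labels.
\end{thm}

Right angles occur only on a set of measure zero. For almost all inputs we thus have a dichotomy: either all stationary points are sign-optimal for all labels, or some positive labels give a differentiable spurious local minimum at every width. Orthogonal data lie on the boundary between these two cases.

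\paragraph{Sketch of proof.}
The matrix $Q$ behaves like a weighted graph Laplacian, with an edge for each acute angle. By \eqref{eq:stat}, the preactivation vector of a neuron is harmonic at the inputs where it is negative, so it is non-negative by the maximum principle. When the graph is complete, the preactivation can vanish only at inputs whose residual pushes it down. It therefore solves a discrete obstacle problem, and the Cauchy--Schwarz inequality shows that no other neuron of that sign correlates better with the residual. This is the dual certificate of optimality. A right angle, in contrast, lets a neuron sit on the kink of an input whose residual pushes it up. \qed

\section{From benign landscape to global convergence}\label{sec:dynamics}

We now consider absolutely continuous solutions of
\begin{equation}\label{eq:flow}
\dot\theta(t)\in-\partial L_\lambda(\theta(t))\quad\text{for almost all }t\ge0.
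\end{equation}
Solutions need not be unique, and our statements apply to all of them. An initialization is \textit{balanced} if $|a_i(0)|=\|w_i(0)\|>0$ for all $i$. Our random initialization is that of \citet{BBEL}.

\begin{assumption}\label{ass:init}
For some scale $\alpha>0$, the $w_i(0)$ are uniform on the sphere of radius $\alpha$, the $a_i(0)$ are uniform on $\{-\alpha,\alpha\}$, and all are independent.
\end{assumption}

By Theorem~\ref{thm:stat}, the only remaining danger on acute inputs is that all neurons of a needed sign die or decay to zero. For positive labels, this never happens.

\begin{thm}\label{thm:positive}
Let the inputs be acute, the labels be positive, and $\lambda>0$. Consider a balanced initialization with $a_i(0)>0$ and $w_i(0)^\top x_k>0$ for at least one pair $(i,k)$. Then every solution of \eqref{eq:flow} converges to a global minimum of $L_\lambda$. Under Assumption~\ref{ass:init}, this has probability at least $1-(3/4)^m$ for every $\alpha>0$.
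\end{thm}

The event in Theorem~\ref{thm:positive} is, up to a null set, the event on which Theorem~2 of \citet{BBEL} proves \textit{failure} at small scale for their positively correlated inputs and positive labels. Acuteness therefore cannot be weakened to positive correlation.

\paragraph{Sketch of proof.}
When the positive neurons are nearly inactive, all residuals are positive. Since $G$ has positive entries, the data then push all their preactivations upwards, so one of them stays alive. If the flow converged to a non-optimal origin, this neuron would become active on every input and then grow exponentially. \qed

\medskip
For labels of both signs, the points of one class can deactivate the neurons needed by the other. We control this effect as follows.

\begin{assumption}\label{ass:data}
The inputs are acute and of unit norm, $\mu$ is the smallest eigenvalue of $G$, $\ymin:=\min_k|y_k|>0$, and
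\[
0<\lambda\le\frac{\mu\,\ymin^2}{32\,n\,\|y\|}.
\]
\end{assumption}

\begin{thm}\label{thm:mixed}
Let Assumptions~\ref{ass:init} and~\ref{ass:data} hold, let $\delta\in(0,1)$, and let $m\ge10^7\,\frac n\mu\ln\frac{6n}\delta$. Suppose that at least one of the following holds:
\[
\textup{(a)}\quad m\alpha^2\ge2000\,\|y\|\sqrt{d/\mu},
\qquad\qquad
\textup{(b)}\quad\|G-I\|\le\frac{\ymin}{50\,d^{1/4}\|y\|}.
\]
Then, with probability at least $1-\delta$, every solution of \eqref{eq:flow} converges to a global minimum of $L_\lambda$.
\end{thm}

We have not optimized the constants. The bound on $\lambda$ depends on neither $\alpha$ nor $m$, so case (a) covers the entire grokking phase from arbitrarily large initializations. Case (b) holds at every scale. It applies for instance to $G=(1-\varepsilon)I+\varepsilon\one\one^\top$ for all small $\varepsilon>0$, where a width of order $n\log n$ is thus sufficient. At $\varepsilon=0$, with labels of both signs, Theorem~3 of \citet{BBEL} shows that a width of order at least $2^{n/2}$ is necessary.

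This improvement is invisible to the count of activation cones. Recall that these are the sets on which all the indicators of $w_i^\top x_k\ge0$ and $a_i\ge0$ are constant. The bound known for orthogonal data remains true.

\begin{prop}\label{prop:cones}
Under Assumption~\ref{ass:data}, for $m\ge2$, the fraction of activation cones whose closure contains a global minimum of $L_\lambda$ is at most $m2^{-n/2}$.
\end{prop}

\paragraph{Sketch of proof of Theorem~\ref{thm:mixed}.}
In case (a), a lazy training argument shows that the residual falls below $\ymin/4$ before weight decay has had much effect. After that, the neurons may travel far and change their activation patterns, and we do not follow them. We only use that, by balancedness, an output of size $\ymin/2$ must be carried by active neurons whose squared output weights sum to at least $\ymin/2$. This bounds the tangent kernel from below, independently of the norm of the network, and keeps the residual small forever. The limit thus has both signs, and Theorem~\ref{thm:stat} applies. In case (b), at the remaining scales, the residual is bounded and the interactions between inputs are too weak to deactivate the last useful neuron of either sign. \qed

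\section{How restrictive is acuteness? Case of hierarchical and Gaussian data}\label{sec:examples}

Acute inputs need not be close to orthogonal. Take a rooted tree with $n$ leaves, attach pairwise orthogonal non-zero vectors to its nodes, and let $x_k$ be the sum of the vectors on the path from the root to the $k$-th leaf. These inputs are acute, whatever the tree and the lengths of the vectors. This is the theorem of \citet{MMS} on ultrametric matrices. As observed by \citet{NV}, it follows by induction from the identity
\begin{equation}\label{eq:SM}
(G+c\,\one\one^\top)^{-1}=Q-\frac{c\,(Q\one)(Q\one)^\top}{1+c\,\one^\top Q\one},\qquad c>0.
\end{equation}
Indeed, if $Q$ has non-positive off-diagonal entries and positive row sums, then the right-hand side has negative off-diagonal entries and positive row sums. A tree of depth one gives orthogonal inputs with a constant coordinate appended, which models regularized biases in the hidden layer.

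Independent centered Gaussian inputs, in contrast, are non-obtuse with probability at most $2^{1-n}$ in any dimension, since all the products $x_1^\top x_k$ would have to be non-negative (Lemma~\ref{lem:M}). With a bias, there is a sharp transition.

\begin{thm}\label{thm:gauss}
Let $x_k=(\xi_k,1)$, where the $\xi_k\sim\mathcal N(0,I_p/p)$ are independent and $p=p(n)$. Fix $\varepsilon\in(0,1)$. With probability tending to $1$ as $n\to\infty$:
\begin{enumerate}[(i)]
\item if $p\ge(4+\varepsilon)n^2\ln n$, the inputs are acute;
\item if $p\le(4-\varepsilon)n^2\ln n$, the inputs are linearly dependent or have an obtuse dihedral angle.
\end{enumerate}
\end{thm}

By Theorems~\ref{thm:local} and~\ref{thm:stat}, above this threshold all stationary points are sign-optimal, simultaneously for all labels, widths and values of $\lambda$. Below it, some positive labels give spurious local minima at every width.

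\paragraph{Sketch of proof.}
Once the other inputs are projected out, the constant coordinate contributes about $1/n$ to the inner product of two inputs. It competes with the most negative of the Gaussian inner products, which is about $-2\sqrt{\ln(n)/p}$. \qed

\section{Conclusion}

We characterized the inputs on which the regularized landscape of two-layer ReLU networks is benign for all labels. Obtuse dihedral angles create spurious local minima, right angles create only spurious stationary points, and acute angles create neither. In the acute case, gradient flow can find the global minimum at widths exponentially smaller than the count of activation cones suggests.

Several questions remain open. Our convergence results come without rates. For general acute inputs and labels of both signs, we do not cover vanishing initialization at fixed width. Finally, the necessity statements use adversarial labels, and a fixed label vector may give a benign landscape on a much larger set of inputs, including some with $n>d$.

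\appendix
\part*{Appendix}

\section{Proof of Theorem~\ref{thm:local}}

The first lemma collects classical facts \citep[see, e.g.,][]{BD}. We include their short proofs.

\begin{lem}\label{lem:M}
Let $Q$ be any symmetric positive definite matrix with non-positive off-diagonal entries, and let $z$ be a vector.
\begin{enumerate}[(a)]
\item If $z^-\ne0$, then $t\mapsto\|z^+-tz^-\|_Q$ is strictly increasing on $[0,1]$. In all cases, $\|z^+\|_Q\le\|z\|_Q$.
\item If $(Qz)_k\ge0$ whenever $z_k<0$, then $z\ge0$.
\item The entries of $Q^{-1}$ are non-negative. They are positive if all off-diagonal entries of $Q$ are negative.
\end{enumerate}
\end{lem}

\begin{proof}
The vectors $z^+$ and $z^-$ are non-negative with disjoint supports, so $(z^-)^\top Qz^+\le0$. Expanding the square gives (a). For (b), we have
\[
0\le(z^-)^\top Qz=(z^-)^\top Qz^+-\|z^-\|_Q^2\le-\|z^-\|_Q^2.
\]
For (c), the column $z=Q^{-1}e_k$ is non-zero, and it is non-negative by (b). If all off-diagonal entries of $Q$ are negative, then $z_l=0$ would give $(Qz)_l<0$, which is false.
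\end{proof}

For linearly independent inputs, $X^\top QX$ is the orthogonal projection onto their span. Hence $\|Xw\|_Q\le\|w\|$, with equality when $w$ is in the span. For $s\in\{\pm1\}$ and $b\in\R^n$, define the neuron
\[
\nu_s(b)=\Big(X^\top Qb\big/\sqrt{\|b\|_Q},\ \ s\sqrt{\|b\|_Q}\Big),\qquad\nu_s(0)=0.
\]
It depends continuously on $b$, its output vector is $sb^+$, and its squared norm is $2\|b\|_Q$. The next lemma is essentially the reduction of \citet{EP} for spike-free data.

\begin{lem}\label{lem:merge}
Let the inputs be non-obtuse and let $\theta'$ be any network.
\begin{enumerate}[(a)]
\item The vectors $\beta_s=\sum_{i:\,sa_i'>0}|a_i'|\,\sigma(Xw_i')\ge0$ satisfy $\hy(\theta')=\beta_{1}-\beta_{-1}$ and $2\|\beta_1\|_Q+2\|\beta_{-1}\|_Q\le\|\theta'\|^2$.
\item If $sy\ge0$ for some sign $s$, then there is a single neuron $\nu_s(b)$ whose norm and whose error on each training point are no larger than those of $\theta'$.
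\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:M}(a), $2|a_i'|\,\|\sigma(Xw_i')\|_Q\le2|a_i'|\,\|w_i'\|\le a_i'^2+\|w_i'\|^2$, and (a) follows by the triangle inequality. For (b), take $b=s\,\hy(\theta')$. Then $2\|b\|_Q\le\|\theta'\|^2$ by (a). Since $sy_k\ge0$, we also have $|b_k^+-sy_k|\le|b_k-sy_k|$.
\end{proof}

\subsection{Non-obtuse inputs satisfy (ii), (iii) and (iv)}

Both problems amount to minimizing $F(\hy(\theta))+\|\theta\|^2$ for a convex $F$. For \eqref{eq:reg}, $F=\|y-\cdot\|^2/(n\lambda)$. For \eqref{eq:minnorm}, $F$ is $0$ at $y$ and $+\infty$ elsewhere. Let $\theta$ be a local minimum. For every $i$, the following hold, since otherwise an arbitrarily small move would reduce $\|\theta\|$ and preserve $\hy(\theta)$.
\begin{itemize}
\item $|a_i|=\|w_i\|$. Otherwise we rescale the two layers, or shrink the non-zero one if the other vanishes.
\item $w_i$ is in the span of the inputs. Otherwise we shrink its orthogonal component.
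\item $z_i:=Xw_i\ge0$. Otherwise we replace $w_i$ by $X^\top Q(z_i^+-tz_i^-)$ with $t$ slightly below $1$, using Lemma~\ref{lem:M}(a).
\end{itemize}
Let $s_i$ be the sign of $a_i$, chosen arbitrarily in $\{\pm1\}$ when $a_i=0$. The three properties say that the $i$-th neuron equals $\nu_{s_i}(b_i)$, where $b_i=|a_i|z_i\ge0$. By continuity of $\nu_{\pm1}$, the tuple $(b_i)_i$ is a local minimum of the convex function
\[
(b_i')_i\ \longmapsto\ F\Big(\sum_is_ib_i'\Big)+2\sum_i\|b_i'\|_Q\qquad\text{on }(\R_+^n)^m.
\]
It is hence a global minimum of this function. By Lemma~\ref{lem:merge}(a), $\theta$ is then at least as good as every network whose signs belong to $\{s_1,\dots,s_m\}$. This proves (ii).

For (iii), let $y>0$. The neurons of $\theta$ cannot all be negative, since scaling $\theta$ down would then reduce $L_\lambda$. We may therefore take some $s_i=1$, and Lemma~\ref{lem:merge}(b) shows that $\theta$ is global.

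For (iv), there is nothing more to prove if both signs occur among the $s_i$. If they all equal $s$, then $sy=s\,\hy(\theta)\ge0$, and Lemma~\ref{lem:merge}(b) applies again.

\subsection{All other inputs violate (ii) and (iii)}\label{app:converse}

Suppose that (i) fails. We first find a unit vector $u$ such that
\begin{equation}\label{eq:u}
u^\top x_k\ne0\ \text{ for all }k,\qquad S:=\{k\mid u^\top x_k>0\}\ne[n],\qquad u\in\spn(x_k\mid k\in S).
\end{equation}

\textit{Independent inputs.} Say $Q_{12}>0$. Let $z_1=1$, let $z_k=\varepsilon>0$ for $k\ge3$, and choose $z_2$ so that $(Qz)_2=0$. For small $\varepsilon$ we have $z_2<0$. The vector $X^\top Qz$ has preactivations $z$ and is a combination of the $x_k$ with $k\ne2$, so its normalization satisfies \eqref{eq:u}.

\textit{Dependent inputs.} Let $(x_k)_{k\in B}$ be a basis of the span $V$ of the inputs. Take $l\notin B$ and write $x_l=\sum_{k\in B}c_kx_k$. We may assume that some $c_k$ is negative. Indeed, if none is, then at least two are positive, since $x_l$ is neither zero nor a positive multiple of another input. Exchanging $l$ with one of these two indices then gives an expansion with a negative coefficient. The set of $u\in V$ with $u^\top x_k>0$ for all $k\in B$ and $u^\top x_l<0$ is thus a non-empty open cone in $V$. A generic unit vector in it satisfies \eqref{eq:u}, because $S\supseteq B$.

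Now fix $\lambda>0$ and write $u=\sum_{k\in S}q_kx_k$. Define
\[
y_k=t\,u^\top x_k+n\lambda q_k\quad(k\in S),\qquad y_k=Y>0\quad(k\notin S),
\]
where $t>0$ is large enough for all labels to be positive. Let $\theta$ consist of $m$ copies of the neuron $\sqrt{t/m}\,(u,1)$. For $\theta'$ near $\theta$, all neurons are active exactly on $S$, so $L_\lambda$ is differentiable there. With $v=\sum_ia_i'w_i'$, we have
\[
L_\lambda(\theta')\ \ge\ h(v):=\frac1n\sum_{k\in S}(v^\top x_k-y_k)^2+2\lambda\|v\|+\frac{n-|S|}nY^2,
\]
with equality at $\theta$, where $v=tu$. The function $h$ is convex, and $\nabla h(tu)=-2\lambda\sum_{k\in S}q_kx_k+2\lambda u=0$. So $\theta$ is a local minimum.

As $Y\to\infty$, its loss is $\frac{n-|S|}nY^2+O(1)$, independently of $m$. For $l\notin S$, the single neuron $(x_l,1)$ has loss at most $\frac{n-|S|}nY^2-\frac2n\|x_l\|^2Y+O(1)$, which is smaller for large $Y$. This proves the last assertion of the theorem, and shows that (ii) and (iii) fail.

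\subsection{An obtuse angle violates (iv)}

We use the shortening by projection of \citet{CEL} and \citet{BBEL}. Let the inputs be independent with $Q_{12}>0$, and let $\zeta=e_1-(Q_{12}/Q_{22})e_2$. Then $\zeta^+=e_1$ and $\|\zeta\|_Q=\|e_1\|_Q\sin\psi_{12}$.

Take $y=e_1+\varepsilon\one$ with $\varepsilon>0$, and let $\theta$ consist of $m\ge2$ copies of $\nu_1(y/m)$. It interpolates, and $\|\theta\|^2=2\|y\|_Q$. Every nearby interpolator $\theta'$ is fully active, so $v=\sum_ia_i'w_i'$ satisfies $Xv=y$ and $\|\theta'\|^2\ge2\|v\|\ge2\|y\|_Q$. Thus $\theta$ is a local minimum of \eqref{eq:minnorm}. The two neurons $\nu_1(\zeta)$ and $\nu_1(\varepsilon\one)$ also interpolate, with squared norm $2\|\zeta\|_Q+2\varepsilon\|\one\|_Q$. The ratio of the two squared norms tends to $1/\sin\psi_{12}>1$ as $\varepsilon\to0$. \qed

\section{Proof of Theorem~\ref{thm:stat}}

Let $\theta$ be stationary and let $q=r/(n\lambda)$. Multiplying the equations in \eqref{eq:stat} by $w_i$ and $a_i$ respectively gives
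\begin{equation}\label{eq:bal}
\|w_i\|^2=a_i\,q^\top\sigma(Xw_i)=a_i^2,\qquad\text{and so}\qquad2q^\top\hy(\theta)=\|\theta\|^2.
\end{equation}
We use the standard dual certificate \citep[see, e.g.,][]{Bach,HV}.

\begin{lem}\label{lem:cert}
Let $\Sigma\subseteq\{\pm1\}$. If $s\,q^\top\sigma(Xv)\le\|v\|$ for all $s\in\Sigma$ and $v\in\R^d$, then $L_\lambda(\theta)\le L_\lambda(\theta')$ for every $\theta'$ whose non-zero output weights have signs in $\Sigma$.
\end{lem}

\begin{proof}
We have $2q^\top\hy(\theta')\le2\sum_i|a_i'|\,\|w_i'\|\le\|\theta'\|^2$. By convexity of the square and \eqref{eq:bal},
\[
\tfrac1n\|y-\hy(\theta')\|^2\ge\tfrac1n\|r\|^2-2\lambda\,q^\top\big(\hy(\theta')-\hy(\theta)\big)\ge L_\lambda(\theta)-\lambda\|\theta'\|^2.\qedhere
\]
\end{proof}

The key point is that, for acute inputs, any one non-zero neuron provides the certificate for its sign.

\begin{lem}\label{lem:obstacle}
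Let the inputs be acute, let $a_i\ne0$ have sign $s$, and let $z=Xw_i/|a_i|$. Then $\|z\|_Q=1$, $z\ge0$ and $Qz\ge sq$. Moreover, $sq_k<0$ whenever $z_k=0$.
\end{lem}

\begin{proof}
By \eqref{eq:stat} and \eqref{eq:bal}, $w_i/|a_i|=\sum_k\eta_{ik}sq_kx_k$ is a unit vector in the span of the inputs. Hence $\|z\|_Q=1$ and $(Qz)_k=\eta_{ik}sq_k$ for all $k$. If $z_k<0$ then $\eta_{ik}=0$, so Lemma~\ref{lem:M}(b) gives $z\ge0$.

If $z_k>0$, then $\eta_{ik}=1$ and $(Qz)_k=sq_k$. If $z_k=0$, then $(Qz)_k=\sum_{l\ne k}Q_{kl}z_l<0$, by acuteness and because $z\ne0$. So $sq_k<0$, and $(Qz)_k=\eta_{ik}sq_k\ge sq_k$.
\end{proof}

\textit{Acute inputs.} With the notation of Lemma~\ref{lem:obstacle}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:M}(a) give, for all $v$,
\begin{equation}\label{eq:CS}
s\,q^\top\sigma(Xv)\le z^\top Q\,\sigma(Xv)\le\|\sigma(Xv)\|_Q\le\|Xv\|_Q\le\|v\|.
\end{equation}
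This holds for every sign $s$ occurring in $\theta$, so $\theta$ is sign-optimal by Lemma~\ref{lem:cert}. The last assertion of the theorem is immediate if the labels have both signs, and follows from Lemma~\ref{lem:merge}(b) otherwise. (If $y=0$, compare with the zero network.)

\textit{Other inputs.} If the inputs fail to be non-obtuse, then Appendix~\ref{app:converse} gives a stationary point that is not sign-optimal. It remains to treat independent inputs with a right angle, say $Q_{12}=0$. Consider the single neuron
\[
w=\sum_kQ_{k1}x_k,\qquad a=\sqrt{Q_{11}},
\]
for which $Xw=e_1$. Choose the labels so that $r_k=n\lambda Q_{k1}/a$ for $k\ne2$, and $r_2=y_2=Y$. Then \eqref{eq:stat} holds for every $Y$, with $\eta_2=0$ and $\eta_k=1$ for $k\ne2$. As $Y\to\infty$, the loss of this neuron is $Y^2/n+O(1)$, whereas that of $(x_2,1)$ is $Y^2/n-\frac2n\|x_2\|^2Y+O(1)$. So the stationary point is not sign-optimal for large $Y$. \qed

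\section{Proof of Theorem~\ref{thm:positive}}

Along a solution of \eqref{eq:flow}, for almost all $t$ there are $\eta_{ik}\in\partial\sigma(z_{ik})$ such that
\begin{equation}\label{eq:ode}
\dot w_i=\frac2na_i\sum_l\eta_{il}r_lx_l-2\lambda w_i,\qquad\dot a_i=\frac2n\sum_lr_l\,\sigma(z_{il})-2\lambda a_i,
\end{equation}
and consequently
\begin{equation}\label{eq:zdot}
\dot z_{ik}=\frac2na_i\sum_lG_{kl}\,\eta_{il}\,r_l-2\lambda z_{ik}.
\end{equation}
All differential inequalities below hold almost everywhere. The following facts are standard.

\begin{lem}\label{lem:flow}
Along every solution of \eqref{eq:flow}, $L_\lambda$ is non-increasing and $\theta(t)$ converges to a stationary point $\theta_\infty$. If the initialization is balanced, then $|a_i(t)|=\|w_i(t)\|>0$ for all $i$ and $t$.
\end{lem}

\begin{proof}
The function $L_\lambda$ is locally Lipschitz and semialgebraic. Therefore $\frac{\mathrm d}{\mathrm dt}L_\lambda(\theta)=-\|\dot\theta\|^2$ and $\|\dot\theta\|=\dist(0,\partial L_\lambda(\theta))$ almost everywhere \citep[Lemma~5.2 and Theorem~5.8]{DDKL}. So the loss decreases to some $\ell$, and the trajectory is bounded because $\lambda>0$.

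If $\ell$ is reached in finite time, then $\theta$ is constant afterwards. Otherwise, the Kurdyka--\L ojasiewicz inequality for Clarke subgradients \citep{BDLS} gives a continuous increasing function $\chi$ with $\chi(0)=0$, of class $C^1$ away from $0$, such that $\chi'(L_\lambda(\theta)-\ell)\dist(0,\partial L_\lambda(\theta))\ge1$ for all large $t$. Then $\|\dot\theta\|\le-\frac{\mathrm d}{\mathrm dt}\chi(L_\lambda(\theta)-\ell)$, so the trajectory has finite length. Its limit is stationary, since $\dist(0,\partial L_\lambda(\theta(t)))$ is integrable and $\partial L_\lambda$ has a closed graph.

Finally, \eqref{eq:ode} gives $\frac{\mathrm d}{\mathrm dt}(a_i^2-\|w_i\|^2)=-4\lambda(a_i^2-\|w_i\|^2)$, so balancedness is preserved. Then $|\dot a_i|\le C|a_i|$ for a constant $C$, so $a_i$ never vanishes.
\end{proof}

We now prove the theorem. By Lemma~\ref{lem:M}(c), all entries of $G$ are positive.

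\textit{A positive neuron is alive at all times.} Let $h(t)$ be the maximum of $z_{ik}(t)$ over all positive neurons $i$ and all $k$. This function is absolutely continuous, and $h(0)>0$. Since the trajectory is bounded, there is $c>0$ such that $h\le c$ implies $r>0$. By \eqref{eq:zdot}, $\dot h\ge-2\lambda h$ whenever $h\le c$. Hence $h(t)>0$ for all $t$.

\textit{The only possible bad limit is the origin.} If $\theta_\infty$ has a positive neuron, then it is global by Theorem~\ref{thm:stat}. Otherwise its residual is positive, so \eqref{eq:stat} forces $a_i\ge0$ for all $i$, and $\theta_\infty=0$ by \eqref{eq:bal}.

Suppose for a contradiction that $\theta_\infty=0$ and that $0$ is not global. Let $\gamma=X^\top y$. For any $v$ with active set $S$, positivity of $G$ and $y$ gives
\[
0\le y^\top\sigma(Xv)=v^\top\sum_{k\in S}y_kx_k\le\|v\|\,\|\gamma\|.
\]
By Lemma~\ref{lem:cert} applied at the origin, we must have $\|\gamma\|>n\lambda$. Choose $\kappa\in(0,1)$ with $\kappa\|\gamma\|>n\lambda$, and then $T$ such that $r(t)\ge\kappa y$ for all $t\ge T$.

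\textit{The live neuron grows.} Take a positive neuron $i$ and an index $k$ with $z_{ik}(T)>0$. For $t\ge T$, \eqref{eq:ode} and \eqref{eq:zdot} show that $e^{2\lambda t}a_i$ and all the $e^{2\lambda t}z_{il}$ are non-decreasing. In particular $z_{ik}$ stays positive, and for every $l$,
\[
\frac{\mathrm d}{\mathrm dt}\big(e^{2\lambda t}z_{il}\big)\ge\frac2n\,e^{2\lambda T}a_i(T)\,G_{lk}\,\kappa y_k>0.
\]
So from some time on, neuron $i$ is strictly active on all inputs. From then on, $\phi=a_i+\gamma^\top w_i/\|\gamma\|$ is positive and satisfies
\[
\dot\phi=\frac2n\Big(r^\top Xw_i+a_i\frac{r^\top Gy}{\|\gamma\|}\Big)-2\lambda\phi\ \ge\ \frac2n\big(\kappa\|\gamma\|-n\lambda\big)\phi.
\]
This contradicts $\theta(t)\to0$.

Under Assumption~\ref{ass:init}, each neuron independently has $a_i(0)>0$ and $z_{i1}(0)>0$ with probability $1/4$, which gives the probability bound. \qed

\section{Proofs of Theorem~\ref{thm:mixed} and Proposition~\ref{prop:cones}}

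Since the inputs have unit norm, $\mu\le1$. Along the flow, define
\[
\rho=\|r\|,\qquad v=\dot\theta+2\lambda\theta,\qquad N_k=\sum_{i:\,z_{ik}>0}a_i^2.
\]

\begin{lem}\label{lem:PL}
Let $N\ge\ymin/2$. At almost all times at which $\rho\ge\ymin/4$ and $\min_kN_k\ge N$, we have
\[
\dot\rho\le-\tfrac12\sqrt{\mu N}\,\|v\|\le-\frac{\mu N}n\,\rho.
\]
\end{lem}

\begin{proof}
Let $J$ be the Jacobian of $\hy$ formed with the values $\eta_{ik}$ from \eqref{eq:ode}. Then $v=\frac2nJ^\top r$ and $J\theta=2\hy$. Also $\frac{\mathrm d}{\mathrm dt}\hy=J\dot\theta$ almost everywhere, because $\dot z_{ik}=0$ at almost all times at which $z_{ik}=0$. Using $r^\top\hy=r^\top y-\rho^2\le\rho\|y\|$, we obtain
\[
\rho\dot\rho=-\frac n2\|v\|^2+4\lambda\,r^\top\hy\le-\frac n2\|v\|^2+4\lambda\rho\|y\|.
\]
Keeping only the hidden layer components of $v$,
\[
\|v\|^2\ge\frac4{n^2}\sum_ia_i^2\,\mu\sum_k\eta_{ik}^2r_k^2\ge\frac{4\mu}{n^2}\sum_kN_kr_k^2\ge\frac{4\mu N}{n^2}\rho^2.
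\]
By Assumption~\ref{ass:data}, $4\lambda\rho\|y\|\le\mu\rho\,\ymin^2/(8n)\le\mu N\rho^2/n\le\frac n4\|v\|^2$. Therefore $\rho\dot\rho\le-\frac n4\|v\|^2$, and both claims follow from $\|v\|\ge\frac2n\sqrt{\mu N}\rho$.
\end{proof}

The next lemma holds at any width and any scale.

\begin{lem}\label{lem:trap}
Let Assumption~\ref{ass:data} hold and let the initialization be balanced. If $\rho(t_0)\le\ymin/4$ for some $t_0$, then $\theta_\infty$ is a global minimum.
\end{lem}

\begin{proof}
By balancedness, $|a_i\sigma(z_{ik})|\le a_i^2$, so $N_k\ge|f_\theta(x_k)|\ge\ymin-\rho$. Lemma~\ref{lem:PL} with $N=\ymin/2$ then gives $\dot\rho<0$ whenever $\ymin/4\le\rho\le\ymin/2$. Hence $\rho\le\ymin/4$ for all $t\ge t_0$. Each output of $\theta_\infty$ therefore has the sign of its label, so $\theta_\infty$ has a neuron of every sign occurring among the labels. Theorem~\ref{thm:stat} concludes.
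\end{proof}

\subsection{Initialization}

Let $\tau=\alpha/(4\sqrt d)$ and $\Lambda=\ln(6n/\delta)$. We claim that each of the following events has probability at least $1-\delta/3$.
\begin{enumerate}[(E1)]
\item For every $k$, at least $m/16$ neurons have $z_{ik}(0)\ge2\tau$.
\item $\|\hy(\theta(0))\|\le\frac1{2000}\,m\alpha^2\sqrt{\mu/d}$.
\item For each sign $s$ occurring among the labels, some neuron of sign $s$ is strictly active on some input whose label has sign $s$.
\end{enumerate}
Let $U$ be a coordinate of a uniform unit vector in $\R^d$. Its even moments are at most those of $\mathcal N(0,1/d)$, and $\mathbb EU^2=1/d$. The Paley--Zygmund inequality for $U^2$ and symmetry give $\mathbb P(U\ge1/(2\sqrt d))\ge3/32$. By Hoeffding's inequality, (E1) fails with probability at most $ne^{-m/512}\le\delta/3$.

Each $f_{\theta(0)}(x_k)/\alpha^2$ is a sum of $m$ independent copies of $\pm\sigma(U)$, whose moment generating function is $\mathbb E\cosh(t\sigma(U))\le e^{t^2/(2d)}$. So, except with probability $2ne^{-\Lambda}=\delta/3$, we have $|f_{\theta(0)}(x_k)|\le\alpha^2\sqrt{2m\Lambda/d}$ for all $k$. This implies (E2), since $2n\Lambda/m\le\mu/2000^2$.

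Finally, (E3) fails with probability at most $2(3/4)^m\le\delta/3$. We assume from now on that all three events hold.

\subsection{Case (a)}

We adapt the lazy training argument \citep{Du,OS} to weight decay. Let
\[
N=\frac{m\alpha^2}{100},\qquad R=\tau\sqrt{\frac m{32}},\qquad T=\frac1{8\lambda},\qquad\vartheta(t)=e^{2\lambda t}\theta(t).
\]
Then $\dot\vartheta=e^{2\lambda t}v$. By (a) and (E2), $N\ge20\|y\|$ and $\rho(0)\le\frac N{10}\sqrt{\mu/d}$.

By Lemma~\ref{lem:trap}, it suffices to derive a contradiction from the assumption that $\rho>\ymin/4$ on $[0,T]$. Let $t_1$ be the largest time in $[0,T]$ such that $\|\vartheta(t)-\theta(0)\|\le R$ on $[0,t_1]$.

For $t\le t_1$, at most $m/32$ neurons of $\vartheta(t)$ are farther than $\tau$ from their initial values. By (E1), every input then strictly activates at least $m/32$ neurons of $\vartheta(t)$ whose output weights are at least $\alpha-\tau\ge3\alpha/4$ in absolute value. Returning to $\theta$, we get
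\[
N_k\ge e^{-1/2}\cdot\frac m{32}\cdot\frac{9\alpha^2}{16}\ge N\qquad\text{on }[0,t_1].
\]
So Lemma~\ref{lem:PL} applies on $[0,t_1]$. Since $e^{2\lambda t}\le2$ there,
\[
\|\vartheta(t_1)-\theta(0)\|\le2\int_0^{t_1}\|v\|\,\mathrm dt\le\frac{4\rho(0)}{\sqrt{\mu N}}\le\frac\alpha{25}\sqrt{\frac md}<R.
\]
Hence $t_1=T$. Assumption~\ref{ass:data} gives $\mu NT/n\ge4N/\ymin$. Using Lemma~\ref{lem:PL} again, and $e^{-x}\le1/x$,
\[
\rho(T)\le\rho(0)\,e^{-\mu NT/n}\le\frac N{10}\cdot\frac{\ymin}{4N}<\frac{\ymin}4,
\]
which is the desired contradiction.

\subsection{Case (b)}

We may assume that (a) fails. Then (E2) gives $\rho(0)\le2\|y\|$. Since the loss is non-increasing, for all $t$,
\[
\rho(t)^2\le\rho(0)^2+2n\lambda m\alpha^2\le4\|y\|^2+125\sqrt{\mu d}\,\ymin^2\le144\sqrt d\,\|y\|^2.
\]
By (b), the cross terms in \eqref{eq:zdot} therefore satisfy $\big|\sum_{l\ne k}G_{kl}\eta_{il}r_l\big|\le\|G-I\|\,\rho\le\ymin/4$.

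We now follow the most active neuron on one input, in the spirit of \citet{DBP}. Suppose that some label is positive. By (E3), there is $k$ with $y_k>0$ such that $h(t)=\max_{i:\,a_i>0}z_{ik}(t)$ is positive at $t=0$. Since the trajectory is bounded, there is $c>0$ such that $h\le c$ implies $r_k\ge y_k/2$. Whenever $0<h\le c$, every neuron attaining the maximum has $\eta_{ik}=1$ and $a_i\ge z_{ik}$, so
\[
\dot z_{ik}\ge\frac2na_i\Big(\frac{\ymin}2-\frac{\ymin}4\Big)-2\lambda z_{ik}\ge\Big(\frac{\ymin}{2n}-2\lambda\Big)z_{ik}\ge0.
\]
Thus $h(t)\ge\min(h(0),c)>0$ for all $t$, and by balancedness $\theta_\infty$ has a positive neuron. By symmetry, it has a negative neuron if some label is negative. Theorem~\ref{thm:stat} concludes the proof of Theorem~\ref{thm:mixed}. \qed

\subsection{Proof of Proposition~\ref{prop:cones}}

By symmetry, assume that at least $n/2$ labels are positive. The two neurons $\nu_1(y^+)$ and $\nu_{-1}(y^-)$ interpolate, with loss at most $4\lambda\|y\|/\sqrt\mu<\ymin^2/n$. A network without a positive neuron has loss at least $\ymin^2/n$. So every global minimum $\theta$ has a positive neuron.

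Let $z$ and $z'$ be the vectors that Lemma~\ref{lem:obstacle} associates with two positive neurons of $\theta$. By \eqref{eq:bal} and \eqref{eq:CS}, $1=q^\top z'\le z^\top Qz'$. As $\|z\|_Q=\|z'\|_Q=1$, it follows that $z=z'$. If $z_k=0$ for some $k$ with $y_k>0$, then $f_\theta(x_k)\le0$ and $q_k>0$, contrary to Lemma~\ref{lem:obstacle}. Hence some neuron of $\theta$ is strictly active on all inputs with positive labels, and it is active on them throughout any cone whose closure contains $\theta$.

By linear independence, all $2^{m(n+1)}$ activation cones are non-empty. A union bound over the $m$ neurons gives the result. \qed

\section{Proof of Theorem~\ref{thm:gauss}}

All estimates below hold with probability tending to $1$, uniformly in the indices $k$ and $l$. We fix $\kappa>0$, small enough in terms of $\varepsilon$.

\subsection{Above the threshold}

Let $I+E$ be the Gram matrix of $\xi_1,\dots,\xi_n$, and let $H=(I+E)^{-1}$. The standard bound on the singular values of a Gaussian matrix \citep[Theorem~4.6.1]{Ver} gives $\|E\|=O(\sqrt{n/p})=O(1/\sqrt{n\ln n})$. Since $H=I-E+E^2H$, we have $H_{kl}=-E_{kl}+o(1/n)$ for $k\ne l$. Also $\|H\one-\one\|\le\|H-I\|\sqrt n=o(1)$. Applying \eqref{eq:SM} to $G=(I+E)+\one\one^\top$ gives
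\[
Q_{kl}=-\xi_k^\top\xi_l-\frac{1+o(1)}n\qquad(k\ne l).
\]
All the $\|\xi_l\|^2$ are at most $1+\|E\|\le1+\kappa$. Conditionally on $\xi_l$ with $\|\xi_l\|^2\le1+\kappa$,
\[
\mathbb P\Big(\xi_k^\top\xi_l\le-\frac{1-\kappa}n\Big)\le\exp\Big(-\frac{(1-\kappa)^2\,p}{2(1+\kappa)\,n^2}\Big)=o(n^{-2}).
\]
By a union bound, $Q_{kl}<0$ for all $k\ne l$.

\subsection{Below the threshold}

If $p<n-1$, the inputs are dependent. So let $p\ge n-1$, in which case they are almost surely independent. Let $K=\lceil n/\ln n\rceil$, and let $\Pi$ be the orthogonal projection onto the complement of $\spn(x_j\mid j>K)$. The matrix $(x_k^\top\Pi x_l)_{k,l\le K}$ is a Schur complement of $G$, so it is the inverse of the leading $K\times K$ block of $Q$. By Lemma~\ref{lem:M}(c) applied to this block, it suffices to find $k<l\le K$ with $x_k^\top\Pi x_l<0$.

Condition on $(\xi_j)_{j>K}$. Let $V\subseteq\R^p$ be their span, and let $b\in V$ satisfy $b^\top\xi_j=1$ for all $j>K$. The range of $\Pi$ is the orthogonal sum of $V^\perp\times\{0\}$ and the line spanned by $(-b,1)$. Writing $\xi_k^\perp$ for the projection of $\xi_k$ onto $V^\perp$,
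\begin{equation}\label{eq:schur}
x_k^\top\Pi x_l=(\xi_k^\perp)^\top\xi_l^\perp+\frac{(1-b^\top\xi_k)(1-b^\top\xi_l)}{1+\|b\|^2}.
\end{equation}

\textit{The second term.} By the Cauchy--Schwarz inequality, $\|b\|\ge(n-K)/\|\sum_{j>K}\xi_j\|=(1-o(1))\sqrt n$. By a Gaussian tail bound, $|b^\top\xi_k|\le2\|b\|\sqrt{\ln(n)/p}$ for all $k\le K$. The second term of \eqref{eq:schur} is thus at most
\[
\Big(\frac1{\|b\|}+2\sqrt{\frac{\ln n}p}\Big)^2\le\frac{1+\kappa}n+C_\kappa\frac{\ln n}p
\]
for a constant $C_\kappa$.

\textit{The first term.} The $\xi_k^\perp$ are independent isotropic Gaussian vectors in dimension $D=p-n+K\ge K-1$. Since $\ln n=o(D)$, we have $\|\xi_k^\perp\|^2=(1+o(1))D/p$.

Let $t=(2-\kappa)\sqrt{\ln(n)/D}=o(1)$, and let $A_{kl}$ be the event that the cosine between $\xi_k^\perp$ and $\xi_l^\perp$ is at most $-t$. For independent standard Gaussians $g_1,\dots,g_D$,
\[
\mathbb P(A_{kl})\ge\mathbb P\Big(g_1\le-\frac{t\sqrt D}{\sqrt{1-t^2}}\Big)\,\mathbb P\Big(\sum_{j=2}^Dg_j^2\le D\Big)=n^{-(2-\kappa)^2/2+o(1)}.
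\]
The expected number of pairs for which $A_{kl}$ occurs therefore tends to infinity. By rotation invariance these events are pairwise independent, so Chebyshev's inequality shows that one of them occurs. For that pair, $(\xi_k^\perp)^\top\xi_l^\perp\le-(2-2\kappa)\sqrt{D\ln n}/p$.

\textit{Comparison.} As $\ln n=o(\sqrt{D\ln n})$, this pair satisfies
\[
x_k^\top\Pi x_l\le-(2-3\kappa)\frac{\sqrt{D\ln n}}p+\frac{1+\kappa}n.
\]
If $p\ge n^{5/4}$, then $D=(1-o(1))p$, so $\sqrt{D\ln n}/p\ge(1-o(1))/(n\sqrt{4-\varepsilon})$, and the right-hand side is negative for small $\kappa$. If $p<n^{5/4}$, then $D\ln n\ge n/2$, so $\sqrt{D\ln n}/p\ge n^{-3/4}/2$, and it is negative for large $n$. \qed

\end{document}
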